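# Sharp regret bounds for randomised exploration (in linear bandits)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that on smooth, strongly convex action sets in dimension $d$, Thompson sampling without posterior inflation has $n$-step expected regret $O(d\sqrt n)$. This is the minimax rate, and removes the logarithmic factor from the bound of Abeille, Janz and Pike-Burke (2025). We then replace smoothness and strong convexity by a single growth condition. Under it, the rate $O(d\sqrt n\log n)$ holds for a larger class of action sets, which may also change adversarially, and in that setting the logarithm is necessary. Finally, we show that some condition is needed even when the action set is fixed: on a set of $d+1$ arms with $d=O(\log^4 n)$, the regret can be $n^{1-\epsilon}$.

## 1 Introduction

A bandit algorithm has to try actions it is unsure of while mostly playing those that look best. Randomised algorithms such as Thompson sampling (Thompson, 1933) do both by perturbing their estimate of the environment and acting greedily on the result. In linear bandits this costs one linear optimisation per round. The classical frequentist analysis, however, requires the perturbations to be inflated by about $\sqrt d$, and the regret bound grows by the same factor.

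Abeille, Janz and Pike-Burke (2025) showed that curvature can take the place of inflation. For a fixed action set whose squared support function is $M$-smooth and $m$-strongly convex, they bound the regret by
$$O\big(\kappa\, d\sqrt n\log n+\kappa^2d^2\log^3(dn)\big),\qquad \kappa=M/m .$$

In this paper we improve both the rate and the scope of that theorem. For the same algorithms and action sets, we prove an expected regret bound of $O(\kappa\log(2\kappa)\,d\sqrt n)$ (Theorem 1). We then attach to every action set a *growth function*, and bound the regret on any sequence of action sets in terms of it (Theorem 2). Quadratic growth suffices for $O(d\sqrt n\log n)$ regret. It holds under the assumption above, and also, with dimension-free constants, for $\ell_q$-balls and Schatten-$q$ balls with $2<q<\infty$, which violate that assumption.

Two lower bounds mark the limits of these results. When the action sets may change, the dependence on the growth function is sharp (Theorem 3). When the action set is fixed but arbitrary, uninflated Thompson sampling can have nearly linear regret (Theorem 5). This answers a question of Gopalan (2027) in the negative.

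## 2 Related work

The minimax regret on the Euclidean ball is $\Omega(d\sqrt n)$ (Rusmevichientong and Tsitsiklis, 2010), and optimistic algorithms attain $O(d\sqrt n\log n)$ on arbitrary action sets (Abbasi-Yadkori et al., 2011). Purpose-built algorithms remove the logarithm. Zhang et al. (2025) do so on ellipsoids, and Gopalan (2027) does so on all fixed action sets with a sampler whose mean is frozen for long periods. Our subject is the ordinary algorithm, which updates its estimate in every round.

With inflation, that algorithm has regret $\widetilde O(d^{3/2}\sqrt n)$ (Agrawal and Goyal, 2013a; Abeille and Lazaric, 2017). Without inflation, the closest work is that of Abeille et al. (2025). Güçlü et al. (2026) give another analysis on the sphere, with horizon dependence $\sqrt n\log n$. Under the assumption of Abeille et al., Ben Yahmed et al. (2026) prove a bound of $O(\kappa d\sqrt{n\log n})$, up to iterated logarithms, for LinUCB. All three papers establish growth of the design matrix on a fixed action set. We know of no earlier logarithm-free frequentist bound for ordinary Thompson sampling on this class of sets.

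Hamidi and Bayati (2020) show that uninflated Thompson sampling can fail, using either changing action sets or a fixed set with a parameter of norm about $\sqrt d$. Gopalan (2027, Section 5), working with $\|\theta_\star\|\le1$, asks whether it has regret $\widetilde O(d\sqrt n)$ on every fixed set. Our counterexample takes from Hamidi and Bayati the idea of adding up small biases over many coordinates. The bias we use is the negative bias of adaptively collected sample means (Nie et al., 2018).

## 3 Problem setting, notation and basic definitions

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$, and let $\theta_\star\in R\mathbb B$ be unknown. In round $t$ the learner is shown a nonempty compact set $\mathcal X_t\subseteq\mathbb B$, picks $X_t\in\mathcal X_t$, and observes $Y_t=\langle X_t,\theta_\star\rangle+\varepsilon_t$. Writing $J_{\mathcal X}(\theta)=\max_{x\in\mathcal X}\langle x,\theta\rangle$ for the support function, the regret is
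$$R_n=\sum_{t=1}^n r_t,\qquad r_t=J_{\mathcal X_t}(\theta_\star)-\langle X_t,\theta_\star\rangle\in[0,2R].$$

**Least squares.** Fix $\lambda\ge1$, and let $V_t=\lambda I+\sum_{i\le t}X_iX_i^\top$ and $\hat\theta_t=V_t^{-1}\sum_{i\le t}Y_iX_i$. With $\|x\|_V^2=x^\top Vx$, define
$$\Delta_t=\hat\theta_t-\theta_\star,\qquad Q_t=\|\Delta_t\|_{V_t}^2,\qquad z_t=\langle X_t,\Delta_{t-1}\rangle,\qquad w_t=\|X_t\|^2_{V_{t-1}^{-1}} .$$
We call $z_t$ the *prediction error*. Note that $w_t\le 1$, that $|z_t|\le\sqrt{Q_{t-1}}$, and that
$$V_t\Delta_t=\sum_{i\le t}\varepsilon_iX_i-\lambda\theta_\star. \tag{1}$$

**Probabilistic formalism.** Let $\mathbb F_t$ be generated by everything up to the end of round $t$. The set $\mathcal X_t$ is $\mathbb F_{t-1}$-measurable, so it may depend on the past and on $\theta_\star$. Given $\mathbb F_{t-1}$ and the learner's randomness in round $t$, the noise $\varepsilon_t$ is $S$-subgaussian. For functions of $X_t$, the conditional expectation $\mathbb E_{t-1}$ is an integral over that randomness with all else held fixed. Bounds on $\mathbb E_{t-1}|\langle X_t,h\rangle|$ can therefore hold pathwise for all $h$ at once.

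**Other notation.** The Bregman divergence of $F$ is $D_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$. The standard basis is $e_1,\dots,e_d$, and $\preceq$ is the positive semidefinite order. We write $a\lesssim b$ for $a\le Cb$, where each proof specifies what $C$ may depend on.

## 4 Frequentist regret bounds for randomised algorithms

### 4.1 Randomised algorithms: definition and assumptions

Given a scale $\sigma>0$, the algorithm draws $\eta_t$ independently of $\mathbb F_{t-1}$ and sets
$$\theta_t=\hat\theta_{t-1}+\sigma V_{t-1}^{-1/2}\eta_t,\qquad X_t\in\arg\max_{x\in\mathcal X_t}\langle x,\theta_t\rangle ,$$
breaking ties by a measurable rule. We keep the perturbation assumption of Abeille et al. (2025).

**Assumption 1.** The law of each $\eta_t$ is invariant under orthogonal maps, and for all unit vectors $u$,
$$1\le\mathbb E\langle u,\eta_t\rangle^2\le K^2\quad\text{and}\quad\mathbb E\langle u,\eta_t\rangle^4\le K^4 .$$

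By *Gaussian Thompson sampling* we mean the case where $\lambda=1$, $\eta_t\sim\mathcal N(0,I)$ and the noises are independent $\mathcal N(0,1)$ variables. For $\sigma=1$ this is exact posterior sampling under the prior $\mathcal N(0,I)$.

### 4.2 Action set assumptions: from curvature to growth

The curvature assumption of Abeille et al. (2025) is the following.

**Assumption 2.** The set $\mathcal X\subseteq\mathbb B$ is a closed neighbourhood of the origin. There are a norm $\|\cdot\|_*$ and constants $M,m>0$ such that for all $\theta,h$,
$$\tfrac m2\|h\|_*^2\le D_{J_{\mathcal X}^2}(\theta+h,\theta)\le\tfrac M2\|h\|_*^2 .$$
We write $\kappa=M/m$.

Our weaker condition only compares the support function with itself at different scales.

**Definition (Growth function).** For a nonempty compact set $\mathcal X$, let
$$\omega_{\mathcal X}(\theta,h)=\max\{J_{\mathcal X}(\theta+h),J_{\mathcal X}(\theta-h)\}-J_{\mathcal X}(\theta).$$
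For $s\geq0$, let $G_{\mathcal X}(s)$ be the least $g\ge s$ such that $\omega_{\mathcal X}(\theta,sh)\le g\,\omega_{\mathcal X}(\theta,h)$ for all $\theta,h$. It is infinite if there is no such $g$.

The map $s\mapsto\omega_{\mathcal X}(\theta,sh)$ is even, convex and zero at the origin. Hence $G=G_{\mathcal X}$ satisfies $G(s)=s$ for $s\le1$. Since also $G(ss')\le G(s)G(s')$, the ratio $G(s)/s$ is nondecreasing, and
$$G(s)\le G(2)\,s^{\log_2G(2)}\quad\text{for }s\ge1. \tag{2}$$
Singletons have $G(s)=s$. Moreover, $G_{A\mathcal X}\le G_{\mathcal X}$ for every linear map $A$, invertible or not.

The following examples are verified in Appendix B. In both, $s\ge1$.

**Example 1.** Assumption 2 implies $G_{\mathcal X}(s)\le\kappa s^2$.

**Example 2.** Let $p,q\in(1,\infty)$ with $1/p+1/q=1$. If $\mathcal X$ is a linear image of an $\ell_q$-ball or of a Schatten-$q$ ball, then $G_{\mathcal X}(s)\le C_p\,s^{\max(2,p)}$, where $C_p$ depends only on $p$.

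**Remark.** Abeille et al. list all $\ell_q$-balls, $1<q<\infty$, as examples for Assumption 2. For $d\geq 2$, however, the assumption holds only when $q=2$. Indeed, for $J=\|\cdot\|_p$,
$$D_{J^2}(e_1+se_2,e_1)=(1+|s|^p)^{2/p}-1\sim(2/p)|s|^p\quad\text{as }s\to0,$$
and this is not of order $s^2$ unless $p=2$. Quadratic growth is therefore strictly weaker than Assumption 2.

### 4.3 Main results and discussion

Our first result is in exactly the setting of Abeille et al. (2025).

**Theorem 1.** *Let Assumption 1 hold, and let $\mathcal X_t=\mathcal X$ for all $t$, where $\mathcal X$ satisfies Assumption 2. There is a $C>0$, depending only on $K,R,S,\lambda,\sigma$, such that for every $\delta\in(0,1)$ and every $n\ge\log^3(1/\delta)$, with probability at least $1-\delta$,*
$$R_n\le C\kappa\log(2\kappa)\,\big(d+\log(1/\delta)\big)\sqrt n .$$
*Moreover, $\mathbb ER_n\le C\kappa\log(2\kappa)\,d\sqrt n$ for all $n\ge1$.*

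The second allows arbitrary, changing action sets. Put
$$\ell_n=d\log\big(1+n/(d\lambda)\big)+4\log(4/\delta),\qquad\beta_n^2=\lambda R^2+S^2\ell_n .$$

**Theorem 2.** *Let Assumption 1 hold, and suppose that $G_{\mathcal X_t}\le G$ for all $t$, for a deterministic function $G$. There is a universal $C>0$ such that for every $\delta\in(0,1)$, with probability at least $1-\delta$, for all $n\ge1$,*
$$R_n\le CK^4\Big\{\sigma\,G(2\beta_n/\sigma)\big(\sqrt n+\log(4/\delta)\big)+K\sigma\sqrt{dn\ell_n}\Big\}.$$

Both theorems are proved in Section 5.

**On the regret of Thompson sampling.** Theorem 1 shows that on centred ellipsoids, and more generally for bounded $\kappa$, unmodified Thompson sampling attains the rate $d\sqrt n$. Theorem 2 with Example 1 recovers the time-uniform $O(\kappa d\sqrt n\log n)$ bound of Abeille et al., with higher powers of $K$. It does so without their $\kappa^2d^2$ term, and for changing action sets. Example 2 extends this rate to $\ell_q$-balls and Schatten-$q$ balls for all $2\le q<\infty$.

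**On the role of inflation.** Every action set has $G(1)=1$. Taking $\sigma=2\beta_n$ in Theorem 2 thus gives the classical $\widetilde O(d^{3/2}\sqrt n)$ bound. If $G(s)\lesssim s^p$ for $s\geq1$, with $p\ge2$, then $\sigma=d^{1/2-1/p}$ gives $\widetilde O(d^{3/2-1/p}\sqrt n)$. The inflated and uninflated bounds are the two ends of this range.

**On the sharpness of the growth function.** The next result, proved in Appendix C, turns any reasonably conditioned instance of fast growth into regret.

**Theorem 3.** *Let $\mathcal Y$ be a nonempty compact subset of a Euclidean space with $G_{\mathcal Y}(2)<\infty$. There are $c,C>0$, depending only on $G_{\mathcal Y}(2)$, for which the following holds. Let $d\ge3$, $n\ge Cd^5$ and $s=\sqrt{d\log n}/10$. Suppose that $\omega_{\mathcal Y}(\theta,h)=1$ and that $|\langle y,\theta\rangle|,|\langle y,h\rangle|\le n^{1/5}$ for all $y\in\mathcal Y$. Then for every unit vector $\theta_\star$ there is an adaptive sequence of action sets, each a singleton or a linear image of $\mathcal Y$, on which Gaussian Thompson sampling with $\sigma=1$ has*
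$$\mathbb ER_n\ge c\sqrt n\,\big(\omega_{\mathcal Y}(\theta,sh)-Cs\big).$$

All of these action sets have growth at most $G_{\mathcal Y}$. For $\delta=1/n$ we have $G_{\mathcal Y}(2\beta_n)\lesssim G_{\mathcal Y}(s)$. The lower bound therefore matches the first term of Theorem 2 whenever $(\theta,h)$ nearly attains $G_{\mathcal Y}(s)$ and $G_{\mathcal Y}(s)/s$ is large. For $\ell_q$-balls this gives the exact order.

**Corollary 4.** *Let $p,q\in(1,\infty)$ be conjugate, $d\ge3$ and $n\ge(2d)^{C_p}$, with $C_p$ large enough. Consider all $\theta_\star\in\mathbb B$ and all adaptive sequences of singletons and linear images of $\ell_q$-balls. Over these, the worst-case expected regret of Gaussian Thompson sampling with $\sigma=1$ is, up to constants depending only on $p$,*
$$(d\log n)^{\max(1,\,p/2)}\sqrt n .$$

In particular, the logarithm that Theorem 1 removes cannot be removed from Theorem 2.

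**On arbitrary fixed action sets.** Theorem 3 uses an adaptive environment. Holding the action set fixed does not, by itself, rescue the algorithm. The following is proved in Appendix D.

**Theorem 5.** *Fix $\sigma>0$ and $\epsilon\in(0,1)$. For each large $n$ there are, in dimension $d=\lceil\log^4n\rceil+2$, a parameter $\theta_\star\in\mathbb B$ and a fixed set of $d+1$ arms in $\mathbb B$ on which Gaussian Thompson sampling satisfies*
$$\mathbb P\{R_n\ge n^{1-\epsilon}\}\to1\quad\text{as }n\to\infty .$$

This rules out every bound of the form $\mathrm{poly}(d,\log n)\sqrt n$. The same holds for the convex hull of the arms, since the algorithm almost surely plays its vertices.

**Our proof techniques.** The estimate $\hat\theta_{t-1}$ may lie about $\beta_n$ posterior standard deviations from $\theta_\star$, while a perturbation moves about one standard deviation in that direction. The growth function extrapolates from the short move to the long one. This bounds the per-step regret by roughly $G(\beta_n)/\beta_n$ times the prediction error, plus a standard width term. The squared prediction errors sum to only $O(\beta_n^2)$, which gives Theorem 2 with no lower bound on the design matrix. Paying for regret with prediction errors is familiar from Foster and Rakhlin (2020) and Zhang (2022), who use it for other algorithms.

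For Theorem 1, we show that low regret keeps the design matrix close to a deterministic matrix. That closeness removes the logarithms from the regret bound, and the two statements combine into a self-bounding inequality.

## 5 Proof of the upper bounds

### 5.1 Bounding the per-step regret by a prediction error

Fix a round $t$ and write $J,\omega,\hat\theta,V$ for $J_{\mathcal X_t},\omega_{\mathcal X_t},\hat\theta_{t-1},V_{t-1}$. Let
$$\gamma_t=\mathbb E_{t-1}|z_t|+3K^5\sigma\sqrt{d\,\mathbb E_{t-1}w_t}.$$
The next lemma varies the perturbation along a single direction, as does the change of geometry lemma of Abeille et al. (2025). We reflect that component where they resample it, and we assume nothing about the action set.

**Lemma 6.** *For every $h\ne0$ with $\|h\|_V\le\sigma/2$, there is a probability measure $\nu$ on $\mathbb R^d$ with mean zero such that*
$$\int\omega(\hat\theta+\zeta,h)\,\nu(d\zeta)\le4K^4\,\mathbb E_{t-1}|\langle X_t,h\rangle|, \tag{3}$$
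$$\int J(\hat\theta+\zeta)\,\nu(d\zeta)\le\mathbb E_{t-1}\langle X_t,\theta_\star\rangle+\gamma_t. \tag{4}$$

*Proof.* All expectations are over $\eta_t$. Let $u=V^{1/2}h/\|h\|_V$ and $a=\langle u,\eta_t\rangle$. The perturbation $\xi=\theta_t-\hat\theta$ splits as
$$\xi=\zeta+ch,\qquad\zeta=\sigma V^{-1/2}(\eta_t-au),\qquad c=\sigma a/\|h\|_V .$$
By orthogonal invariance, $(\zeta,c)$, $(\zeta,-c)$ and $(-\zeta,c)$ have the same law. Let $A=\{|a|\ge1/2\}$. The Paley–Zygmund inequality gives $\mathbb P(A)\ge1/(2K^4)$, and $|c|\ge1$ on $A$. Let $\nu$ be the law of $\zeta$ given $A$, which is symmetric.

Let $X^\pm$ be the actions chosen at $\hat\theta+\zeta\pm ch$. Each has the law of $X_t$. On $A$, convexity gives
$$\omega(\hat\theta+\zeta,h)\le\frac{\omega(\hat\theta+\zeta,ch)}{|c|}\le|\langle X^+,h\rangle|+|\langle X^-,h\rangle| .$$
Taking the expectation given $A$ proves (3).

For (4), use convexity, the symmetry in $c$, and $J(\theta_t)\le J(\hat\theta)+\langle X_t,\xi\rangle$ to get
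$$\mathbb E[J(\hat\theta+\zeta)\mid A]\le\mathbb E[J(\theta_t)\mid A]\le J(\hat\theta)+2K^4\,\mathbb E|\langle X_t,\xi\rangle| .$$
By Jensen's inequality,
$$J(\hat\theta)\le\mathbb EJ(\theta_t)=\mathbb E\big[\langle X_t,\theta_\star\rangle+z_t+\langle X_t,\xi\rangle\big].$$
Finally, $\mathbb E|\langle X_t,\xi\rangle|\le\sigma\mathbb E[\sqrt{w_t}\,\|\eta_t\|]\le\sigma K\sqrt{d\,\mathbb Ew_t}$, and $K\geq1$. ∎

**Lemma 7.** *Let $s=2\sqrt{Q_{t-1}}/\sigma$ and suppose that $G_{\mathcal X_t}(s)<\infty$. Reading $G_{\mathcal X_t}(0)/0$ as $1$,*
$$\mathbb E_{t-1}r_t\le5K^4\,\frac{G_{\mathcal X_t}(s)}{s}\,\mathbb E_{t-1}|z_t|+3K^5\sigma\sqrt{d\,\mathbb E_{t-1}w_t}.$$

*Proof.* Take $h=-\Delta_{t-1}/s$ in Lemma 6, or any admissible $h$ if $s=0$. Then $\theta_\star=\hat\theta+sh$. Since $\nu$ has mean zero,
$$J(\theta_\star)\le\int J(\hat\theta+\zeta+sh)\,\nu(d\zeta)\le\int\Big[J(\hat\theta+\zeta)+G_{\mathcal X_t}(s)\,\omega(\hat\theta+\zeta,h)\Big]\nu(d\zeta).$$
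Now apply (3) and (4), using $s|\langle X_t,h\rangle|=|z_t|$ and $G_{\mathcal X_t}(s)\ge s$. ∎

### 5.2 Summing the prediction errors

The following is a high-probability form of a classical least-squares recursion (Lai and Wei, 1982).

**Lemma 8.** *Fix $n_0\ge0$. With probability at least $1-\delta$, for all $n\ge n_0$,*
$$Q_n+\frac13\sum_{t=n_0+1}^nz_t^2\le Q_{n_0}+S^2\log\frac{\det V_n}{\det V_{n_0}}+4S^2\log(1/\delta).$$

*Proof.* By (1) and the Sherman–Morrison formula,
$$Q_t-Q_{t-1}=\frac{2z_t\varepsilon_t+w_t\varepsilon_t^2-z_t^2}{1+w_t}. \tag{5}$$
If $\varepsilon$ is $S$-subgaussian and $0\le bS^2<1$, then
$$\mathbb Ee^{a\varepsilon+b\varepsilon^2/2}\le(1-bS^2)^{-1/2}\exp\frac{a^2S^2}{2(1-bS^2)}.$$
This follows by writing $e^{b\varepsilon^2/2}=\mathbb E_ge^{\sqrt b\,g\varepsilon}$ with $g\sim\mathcal N(0,1)$. Take $a=z_t/(2S^2(1+w_t))$ and $b=w_t/(2S^2(1+w_t))$. Conditionally on $\mathbb F_{t-1}$ and $\eta_t$,
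$$\mathbb E\exp\frac{Q_t-Q_{t-1}}{4S^2}\le\sqrt{\frac{1+w_t}{1+w_t/2}}\,\exp\frac{-z_t^2}{4S^2(2+w_t)}\le(1+w_t)^{1/4}\exp\frac{-z_t^2}{12S^2}.$$
Since $1+w_t=\det V_t/\det V_{t-1}$, Ville's inequality gives the claim. ∎

*Proof of Theorem 2.* Put $L=\log(4/\delta)$. We use four events, each of probability at least $1-\delta/4$.

The first is that of Lemma 8 with $n_0=0$. By (9) in Appendix A, it gives $Q_n\le\beta_n^2$ and $\sum_{t\le n}z_t^2\le3\beta_n^2$ for all $n$. Since $\beta_{2n}^2\le2\beta_n^2$, Cauchy–Schwarz gives
$$\sum_{2^k\le t<2^{k+1}}\frac{|z_t|}{\beta_t}\le\sqrt{6\cdot2^k},\qquad\text{and hence}\qquad\sum_{t\le n}\frac{|z_t|}{\beta_t}\le9\sqrt n .$$

The other three come from Lemma 10 in Appendix A, applied to $\min\{1,|z_t|/\beta_t\}$, to $w_t$ and to $r_t/(2R)$. On the first event the truncation is inactive for every possible action. Hence, using (9) for the middle bound,
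$$\sum_{t\le n}\mathbb E_{t-1}|z_t|\le\beta_n(18\sqrt n+2L),\qquad\sum_{t\le n}\mathbb E_{t-1}w_t\le4\ell_n,\qquad R_n\le2\sum_{t\le n}\mathbb E_{t-1}r_t+2RL .$$
For $t\le n$, the ratio $G_{\mathcal X_t}(s)/s$ in Lemma 7 is at most $\sigma G(2\beta_n/\sigma)/(2\beta_n)$. Sum that lemma over $t$, apply Cauchy–Schwarz to its second term, and use $2R\le2\beta_n\le\sigma G(2\beta_n/\sigma)$. ∎

### 5.3 Comparing the design matrices with a deterministic matrix

We turn to Theorem 1. Dividing the rewards by $\sigma$, we may take $\sigma=1$. Constants now depend only on $K,R,S,\lambda$.

Fix $n$ and $\delta$ with $\log(1/\delta)\le3n^{1/3}$, and let $D=d+\log(1/\delta)$. We prove the bound on the intersection of seven events, labelled (E1)–(E7) where they first appear, each of probability at least $1-\delta$. Replacing $\delta$ by $\delta/7$ then gives the stated form. We may assume that $\theta_\star\ne0$, and also that $n\ge D^2$, since otherwise $R_n\le2Rn\le2RD\sqrt n$.

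Write $J=J_{\mathcal X}$ and $J_\star=J(\theta_\star)$, and let $x_\star$ be the optimal action. Appendix B provides a positive definite matrix $H$ such that for all $x\in\mathcal X$ and all $\theta,h$,
$$H\preceq2\kappa I,\qquad\|x\|_{H^{-1}}^2\le\kappa/2,\qquad J_\star\|x-x_\star\|^2_{H^{-1}}\le\kappa\langle x_\star-x,\theta_\star\rangle, \tag{6}$$
$$\omega_{\mathcal X}(\theta,h)\ge\sqrt{J^2(\theta)+\|h\|_H^2/(2\kappa)}-J(\theta). \tag{7}$$

The quantity that we will bound in terms of itself is
$$T=\sum_{t\le n}\Big\{\big(1+\sqrt{Q_{t-1}}\big)\,\mathbb E_{t-1}|z_t|+\sqrt{d\,\mathbb E_{t-1}w_t}\Big\}.$$
Lemma 7, Example 1 and Lemma 10 applied to $r_t/(2R)$ (E1) give
$$R_n\lesssim\kappa T+D,\qquad\sum_{t\le n}\gamma_t\lesssim T. \tag{8}$$
Define
$$u=2\kappa+\frac{T}{D\sqrt n},\qquad\tau_t=\frac{un}t\ge2\quad(1\le t\le n).$$
For a given $t$, write $a\lessapprox b$ if $a\le C\tau_t^Cb$ for a constant $C$, and likewise for matrices. This notation absorbs fixed powers of $\kappa$, $u$ and $n/t$. We can afford to lose these because they will end up inside a logarithm. Finally, define the deterministic quantities
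$$\Pi=J_\star\sqrt n+D,\qquad W_0=\frac n\Pi H,\qquad W=W_0+\frac nDx_\star x_\star^\top .$$

**Lemma 9.** *On (E1) and (E2), for every $1\le t\le n$,*
$$W\lessapprox V_t\qquad\text{and}\qquad\sum_{i\le n}\|X_i\|_{W^{-1}}^2\lessapprox D .$$

*Proof.* We first show that $W_0\lessapprox V_t$. As in Abeille et al. (2025), this comes down to a quadratic inequality. Lemma 10, applied to $(2/\kappa)H^{-1/2}X_iX_i^\top H^{-1/2}$, gives for all $t$ (E2)
$$\sum_{i\le t}\mathbb E_{i-1}X_iX_i^\top\preceq2V_t+\kappa DH .$$
Take any $v$ with $\|v\|_{V_t}=1$, and put
$$y=\|v\|_H^2\le2\kappa,\qquad a=\frac{2K^4}t\sum_{i\le t}\mathbb E_{i-1}|\langle X_i,v\rangle| .$$
By Cauchy–Schwarz and (E2), $a^2\lessapprox(1+Dy)/n$.

Since $\|v\|_{V_{i-1}}\le1$, Lemma 6 applies with $h=v/2$ in every round $i\le t$. The function $\psi(j)=\sqrt{j^2+y/(8\kappa)}-j$ is convex and decreasing. Hence (3), (7), Jensen's inequality and (4) give
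$$a\ge\psi(\bar J),\qquad\text{where}\quad\bar J=J_\star+\frac1t\sum_{i\le t}\gamma_i .$$
By (8), $\bar J\lessapprox\Pi/\sqrt n$. Rearranging $a\ge\psi(\bar J)$ gives $y/(8\kappa)\le a^2+2a\bar J$. As $y\le2\kappa$, we have $a^2\lessapprox D/n\le\Pi/n$. Therefore
$$y\lessapprox\frac\Pi n\big(1+\sqrt{Dy}\big),\qquad\text{and so}\qquad y\lessapprox\frac\Pi n\Big(1+\frac{D\Pi}n\Big).$$
Because $n\ge D^2$, we have $D\Pi/n\le R+1$. Thus $y\lessapprox\Pi/n$, which is the claim $W_0\lessapprox V_t$.

Next, (6) and (8) give
$$\sum_{i\le n}\|X_i-x_\star\|_{W_0^{-1}}^2=\Big(\frac{J_\star}{\sqrt n}+\frac Dn\Big)\sum_{i\le n}\|X_i-x_\star\|_{H^{-1}}^2\le\frac{\kappa R_n}{\sqrt n}+2\kappa D\lessapprox D .$$
Since $\sum_{i\le t}\|X_i\|^2_{V_t^{-1}}\le d$, it follows that
$$t\|x_\star\|_{V_t^{-1}}^2\le2d+2\sum_{i\le t}\|X_i-x_\star\|^2_{V_t^{-1}}\lessapprox D .$$
So $(n/D)x_\star x_\star^\top\lessapprox V_t$, and hence $W\lessapprox V_t$. The second claim follows from $\|x_\star\|_{W^{-1}}^2\le D/n$, $W\succeq W_0$ and the bound on $\sum_i\|X_i-x_\star\|_{W_0^{-1}}^2$. ∎

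### 5.4 Putting everything together

We first deduce that for all $1\le t\le n$,
$$\log\frac{\det V_n}{\det V_t}\lesssim D\log\tau_t\qquad\text{and}\qquad Q_t\lesssim D\log\tau_t. \tag{$*$}$$
If $U$ is positive definite and $W\lessapprox U$, then Lemma 9 and (9) give
$$\log\det\Big(I+U^{-1}\sum_{i\le n}X_iX_i^\top\Big)\le d\log\Big(1+C\tau_t^C\frac Dd\Big)\lesssim D\log\tau_t .$$
Taking $U=V_t$ proves the first bound in $(*)$.

For the second, apply Lemma 11 to each matrix $2^{-j}W$, $j\ge1$, at level $2^{-j}\delta$ (E3). Let $j\geq1$ be least with $U:=2^{-j}W\preceq V_t$. By Lemma 9, $2^j\lessapprox1$. Since $U+\sum_{i\le t}X_iX_i^\top\preceq2V_t$, equation (1) gives
$$Q_t\le2\lambda R^2+4S^2\Big[\log\det\Big(I+U^{-1}\sum_{i\le t}X_iX_i^\top\Big)+2\log(2^j/\delta)\Big]\lesssim D\log\tau_t .$$

Now let $n_k=\lceil2^{-k}n\rceil$, and split the rounds $2,\dots,n$ into the blocks $I_k=(n_k,n_{k-1}]$, $k\ge1$. Then $|I_k|\le2^{1-k}n$, and $\tau_t\le2^ku$ for $t\ge n_k$. Put $b_k=D(k+\log u)$. On each block, apply Lemma 8 started from $n_k$ (E4), and Lemma 10 to $w_t$ (E5), both at level $2^{-k}\delta$. With $(*)$ and (9), these give
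$$\max_{t\in I_k}Q_{t-1}\lesssim b_k,\qquad\sum_{t\in I_k}z_t^2\lesssim b_k,\qquad\sum_{t\in I_k}\mathbb E_{t-1}w_t\lesssim b_k .$$
The first round contributes $O(\sqrt d)$ to the next sum, so Cauchy–Schwarz on each block yields
$$\sum_{t\le n}\Big\{\big(1+\sqrt{Q_{t-1}}\big)|z_t|+\sqrt{d\,\mathbb E_{t-1}w_t}\Big\}\lesssim\sqrt d+\sum_{k\ge1}b_k\sqrt{2^{-k}n}\lesssim D\sqrt n\log u .$$

It remains to replace $|z_t|$ by its conditional mean. By Lemma 8 started from zero (E6), there is a deterministic $B\lesssim D\log(2n)$ with $(1+\sqrt{Q_t})\sqrt{Q_t}\le B$ for all $t\le n$. Apply Lemma 10 to $\min\{1,(1+\sqrt{Q_{t-1}})|z_t|/B\}$ (E7). On (E6) the truncation is inactive for every possible action. The additive cost is
$$2B\log(1/\delta)\lesssim Dn^{1/3}\log(2n)\lesssim D\sqrt n.$$

We conclude that $T\lesssim D\sqrt n\log u$, that is,
$$u\le2\kappa+C\log u .$$
This forces $u\lesssim\kappa$, and so $T\lesssim D\sqrt n\log(2\kappa)$. The high-probability bound now follows from (8).

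For the expectation, integrate the tail bound over $0<\log(1/\delta)\le n^{1/3}$. The remaining event contributes at most $2Rn\exp(-n^{1/3})\lesssim1$. This proves Theorem 1. ∎

## 6 Conclusion

On fixed smooth, strongly convex action sets, randomised exploration attains the rate $d\sqrt n$ without modification. On changing action sets, its regret is governed by the growth of the support function. On general fixed action sets it can fail.

The picture for fixed sets remains incomplete. Finite growth is not necessary there: the standard basis has $G(2)=\infty$, yet Thompson sampling succeeds on it (Agrawal and Goyal, 2013b). For a fixed $\ell_q$-ball with $1<q<2$, our bound without inflation is $\widetilde O(d^{p/2}\sqrt n)$, and we do not know whether $\widetilde O(d\sqrt n)$ holds. We have also not treated curved sets that fail to contain the origin in their interior.

## References

Y. Abbasi-Yadkori, D. Pál and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

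M. Abeille, D. Janz and C. Pike-Burke (2025). When and why randomised exploration works (in linear bandits). *ALT*, PMLR 272:4–22.

M. Abeille and A. Lazaric (2017). Linear Thompson sampling revisited. *Electronic Journal of Statistics* 11.

S. Agrawal and N. Goyal (2013a). Thompson sampling for contextual bandits with linear payoffs. *ICML*.

S. Agrawal and N. Goyal (2013b). Further optimal regret bounds for Thompson sampling. *AISTATS*.

A. Ben Yahmed, M. Abeille, D. Janz and C. Calauzènes (2026). Does LinUCB need valid confidence sets? arXiv:2611.04641.

D. Foster and A. Rakhlin (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*.

A. Gopalan (2027). Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.

A. Güçlü, S. Bose and J. R. Birge (2026). A unified optimism-agnostic framework for linear bandits over spherical action sets. arXiv:2609.32149.

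N. Hamidi and M. Bayati (2020). On frequentist regret of linear Thompson sampling. arXiv:2006.06790.

O. Heinävaara (2025). Tracial joint spectral measures. *Inventiones Mathematicae*.

T. L. Lai and C. Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* 10.

T. Lattimore (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.

X. Nie, X. Tian, J. Taylor and J. Zou (2018). Why adaptively collected data have negative bias and how to correct for it. *AISTATS*.

P. Rusmevichientong and J. N. Tsitsiklis (2010). Linearly parameterized bandits. *Mathematics of Operations Research* 35.

W. R. Thompson (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika* 25.

J. A. Tropp (2011). Freedman's inequality for matrix martingales. *Electronic Communications in Probability* 16.

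R. Zhang, H. Hadiji and R. Combes (2025). Linear bandits on ellipsoids: minimax optimal algorithms. *COLT*.

T. Zhang (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science* 4.

## A Some standard results

**Lemma 10.** *Let $(A_t)$ be adapted symmetric $k\times k$ matrices with $0\preceq A_t\preceq I$. With probability at least $1-\delta$, for all $n$,*
$$\sum_{t\le n}\mathbb E_{t-1}A_t\preceq2\sum_{t\le n}A_t+2\log(k/\delta)I .$$
*Likewise, with probability at least $1-\delta$, for all $n$,*
$$\sum_{t\le n}A_t\preceq2\sum_{t\le n}\mathbb E_{t-1}A_t+\log(k/\delta)I .$$

*Proof.* By Lieb's concavity theorem, for either sign, $\operatorname{tr}\exp\sum_{t\le n}(\pm A_t-\log\mathbb E_{t-1}e^{\pm A_t})$ is a supermartingale started at $k$ (see Tropp, 2011). On $[0,1]$ we have $e^{-a}\le1-a/2$ and $e^a\le1+2a$. Hence $\log\mathbb E_{t-1}e^{-A_t}\preceq-\frac12\mathbb E_{t-1}A_t$ and $\log\mathbb E_{t-1}e^{A_t}\preceq2\mathbb E_{t-1}A_t$. Apply Ville's inequality. ∎

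**Lemma 11** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $U$ be deterministic and positive definite, and let $U_t=U+\sum_{i\le t}X_iX_i^\top$. With probability at least $1-\delta$, for all $t$,*
$$\Big\|\sum_{i\le t}\varepsilon_iX_i\Big\|^2_{U_t^{-1}}\le S^2\Big(\log\frac{\det U_t}{\det U}+2\log(1/\delta)\Big).$$

We also use the two halves of the elliptical potential lemma. They follow from $w\le2\log(1+w)$ on $[0,1]$ and from the AM–GM inequality. For $t\le n$ and positive definite $U$,
$$\sum_{t<i\le n}w_i\le2\log\frac{\det V_n}{\det V_t},\qquad\log\det\Big(I+U^{-1}\sum_{i\le n}X_iX_i^\top\Big)\le d\log\Big(1+\frac1d\sum_{i\le n}\|X_i\|_{U^{-1}}^2\Big). \tag{9}$$

## B Proofs of the geometric claims

**Passing to a power.** Suppose that $J\ge0$ and $F=J^p$ with $p\ge1$, and let $\omega_F(\theta,h)=\max_\pm F(\theta\pm h)-F(\theta)$. Then $\omega(\theta,h)=\chi(\omega_F(\theta,h))$, where
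$$\chi(y)=(F(\theta)+y)^{1/p}-F(\theta)^{1/p}.$$
The function $\chi$ is increasing, concave and zero at the origin, so $\chi(gy)\le g\chi(y)$ for $g\ge1$. It therefore suffices to bound the growth of $\omega_F$.

**Example 1.** Take $F=J^2$. For $s\ge1$,
$$\omega_F(\theta,sh)\le s|\langle\nabla F(\theta),h\rangle|+\tfrac M2s^2\|h\|_*^2\le\kappa s^2\Big(|\langle\nabla F(\theta),h\rangle|+\tfrac m2\|h\|_*^2\Big)\le\kappa s^2\omega_F(\theta,h).$$

**Example 2.** Let $\Psi(a,y)=y^2(|a|+|y|)^{p-2}$, with $\Psi(0,0)=0$. Then $D_{|\cdot|^p}(a+y,a)$ is comparable to $\Psi(a,y)$, with constants depending only on $p$. For $a=0$ the two are equal. Otherwise we may take $a=1$ by homogeneity. Their ratio is then continuous and positive for $y\ne0$, with limits $p(p-1)/2$ at zero and $1$ at $\pm\infty$.

For $F=\|\cdot\|_{L_p(\mu)}^p$, it follows that $\omega_F(\theta,h)$ is comparable to
$$|\langle\nabla F(\theta),h\rangle|+\int\Psi(\theta,h)\,d\mu .$$
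As $\Psi(a,sy)\le s^{\max(2,p)}\Psi(a,y)$ for $s\ge1$, the claim holds for every $L_p$ norm, and in particular for $\ell_q$-balls.

The growth inequality involves only the span of $\theta$ and $h$. Heinävaara (2025) proves that every real two-dimensional subspace of the Schatten-$p$ class is isometric to a subspace of $L_p$. This gives the Schatten case.

**Inequalities (6) and (7).** By Alexandrov's theorem, the convex function $F=J^2$ has a second-order expansion at some point. Let $H$ be its Hessian there. Then $m\|h\|_*^2\le\|h\|_H^2\le M\|h\|_*^2$, so for all $\theta,h$,
$$\frac{\|h\|_H^2}{2\kappa}\le D_F(\theta+h,\theta)\le\frac\kappa2\|h\|_H^2 .$$
The lower bound gives (7). At $\theta=0$ the middle term is $J^2(h)$. Since $\langle x,h\rangle\le J(h)\le\|h\|$, this gives the first two parts of (6).

For the last part, note that $\nabla F(\theta_\star)=2J_\star x_\star$. The upper bound and the concavity of the square root give
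$$\langle x,\theta_\star+h\rangle\le J(\theta_\star+h)\le J_\star+\langle x_\star,h\rangle+\frac{\kappa\|h\|_H^2}{4J_\star}.$$
Take $h=(2J_\star/\kappa)H^{-1}(x-x_\star)$. ∎

## C Proof of the lower bound for changing action sets (Theorem 3)

Write $J,\omega,G$ for the functions attached to $\mathcal Y$. Changing the sign of $h$ if needed, assume that $\omega(\theta,sh)=J(\theta+sh)-J(\theta)$. Let $N=\lfloor\sqrt n\rfloor$ and $\alpha=c_0/\sqrt n$, where $c_0\le1$ is a small constant chosen below. Implicit constants depend only on $G(2)$. Taking $C$ large in the condition $n\geq Cd^5$ ensures that $n$ is large and that $1\le s^4\le N$.

**Creating an estimation error.** In the first $N$ rounds, offer $\{\theta_\star\}$. From then on, $\|\theta_\star\|_{V_t^{-1}}\le N^{-1/2}$.

The next $N$ rounds make $Q_t$ of order $d\log n$. That adaptive designs can do this was shown, in continuous time, by Lattimore (2023). In round $t=N+1+j$, $0\le j<N$, offer a single unit vector that is orthogonal to $\Delta_{t-1}$ and lies in the span of the two lowest eigenvectors of $V_{t-1}$.

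This matrix has trace $d+N+j$ and top eigenvalue at least $N$, so $w_t\ge(d-2)/(d+j)$. Since $z_t=0$, (5) gives
$$Q_{2N}\ge\sum_{j<N}\frac{d}{6(d+j)}\,\varepsilon_{N+1+j}^2 .$$
The right side has mean at least $(d/6)\log(\sqrt n/d)\ge5s^2$, and its second moment is at most three times its squared mean. By Paley–Zygmund, $\mathbb P\{Q_{2N}\ge2s^2\}\ge1/12$.

**Exploiting the error.** For $t>2N$, drop the index $t-1$ from $Q,V,\Delta,\hat\theta$. Call round $t$ *active* if all rounds in $(2N,t)$ were active and
$$s^2\le Q\le400s^2,\qquad\|V\Delta\|^2\le400N .$$
In inactive rounds, offer $\{0\}$. In an active round, set
$$v=-sV\Delta/Q,\qquad\varrho=s-\langle v,\theta_\star\rangle,\qquad f=v+\varrho\theta_\star,$$
and offer
$$\mathcal X_t=\big\{\alpha\big(\langle y,\theta\rangle\theta_\star+\langle y,h\rangle f\big):y\in\mathcal Y\big\}.$$

We have $\langle v,\Delta\rangle=-s$ and $\|v\|_{V^{-1}}\le1$. Also $\|v\|,|\varrho|\lesssim\sqrt N/s$ and $|\langle\theta_\star,\Delta\rangle|\le20s/\sqrt N$. Consequently,
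$$\langle f,\theta_\star\rangle=s,\qquad|\langle f,\hat\theta\rangle|=|\varrho\langle\theta_\star,\Delta\rangle|\lesssim1,\qquad\|f\|_{V^{-1}}\lesssim1,\qquad\|f\|\lesssim\sqrt N .$$
The offered actions have norm $O(n^{-1/2+1/5+1/4})$, so they lie in $\mathbb B$.

The chosen action corresponds to some $y_t\in\mathcal Y$ maximising $\langle y,a\theta+bh\rangle$, where $a=\langle\theta_\star,\theta_t\rangle$ and $b=\langle f,\theta_t\rangle$. Given the past, $b$ is Gaussian with bounded mean and variance. The variable $a$ has mean at least $3/4$ and variance at most $1/N$, so $a<1/2$ with probability at most $16/N$.

When $a\ge1/2$, the number $\langle y_t,h\rangle$ is a subgradient of the convex function $g(\tau)=J(\theta+\tau h)$ at $\tau=b/a$. Since $|g(\tau)-g(0)|\le G(|\tau|)$ for all $\tau$, this subgradient has size at most $2G(2+4|b|)$. By (2),
$$\mathbb E_{t-1}\langle y_t,h\rangle^2\le4\,\mathbb E_{t-1}G(2+4|b|)^2+16n^{2/5}/N\lesssim1 .$$
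Now $r_t=\alpha\big(J(\theta+sh)-\langle y_t,\theta+sh\rangle\big)$ and $\langle y_t,\theta\rangle\le J(\theta)$. Together with $|\langle f,\Delta\rangle|\lesssim s$, this gives, in every active round,
$$\mathbb E_{t-1}r_t\ge\alpha\big(\omega(\theta,sh)-Cs\big),\qquad\mathbb E_{t-1}z_t^2\lesssim\alpha^2s^2,\qquad\mathbb E_{t-1}\|X_t\|^2\lesssim\alpha^2N .$$

**The error persists.** For small $c_0$, each of the following fails with probability at most $1/100$.

1. $Q_t\le400s^2$ for all $t\le n$. This is Lemma 8, since $400s^2=4d\log n$.
2. $\|V_t\Delta_t\|^2\le400N$ for all $t\le n$. By (1), $V_t\Delta_t$ is a martingale with second moment at most $1+2N+O(c_0^2)N\le4N$, so Doob's inequality applies.
3. $Q_t\ge Q_{2N}-s^2$ for all $2N<t\le n$. By (5), $Q_t-Q_{2N}\ge M_t-\sum_{2N<i\le n}z_i^2$, where $M_t=\sum_{2N<i\le t}2z_i\varepsilon_i/(1+w_i)$ is a martingale. Both $\mathbb EM_n^2$ and $\mathbb E\sum_{2N<i\le n}z_i^2$ are $O(c_0^2s^2)$, so Doob's and Markov's inequalities apply.

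Thus, with probability at least $1/12-3/100>1/20$, every round in $(2N,n]$ is active. Since $r_t\ge0$ always, summing the bound on $\mathbb E_{t-1}r_t$ proves the theorem. ∎

*Proof of Corollary 4.* The upper bound is Theorem 2 with $\delta=1/n$ and Example 2. For the lower bound, let $\mathcal Y$ be the planar $\ell_q$-ball, and take
$$(\theta,h)=(e_1,\ e_2/s)\ \text{ if }p\ge2,\qquad(\theta,h)=(e_1+e_2,\ (e_1-e_2)/s)\ \text{ if }p<2 .$$
In both cases $\omega(\theta,sh)$ is a positive constant and $\omega(\theta,h)$ is of order $s^{-\max(2,p)}$. Divide both vectors by $\omega(\theta,h)$. The hypotheses of Theorem 3 then hold for $n\ge(2d)^{C_p}$. ∎

## D Proof of the lower bound for a fixed action set (Theorem 5)

As $\epsilon$ is arbitrary, it suffices to prove the bound $n^{1-3\epsilon}$. Asymptotic notation refers to $n\to\infty$ with $\epsilon,\sigma$ fixed, and *whp* means with probability tending to one.

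Let $L=\log n$, $k=\lceil L^4\rceil$ and $d=k+2$. Write $a=k+1$ and $b=k+2$, and call the arms $e_1,\dots,e_k$ *decoys*. Take $\theta_\star=(e_a+e_b)/2$ and $\mathcal X=\{e_1,\dots,e_d,x_\star\}$, where
$$x_\star=\theta_\star+n^{-2\epsilon}\Big(L^{-2}\theta_\star+\frac1k\sum_{i\le k}e_i\Big).$$
For large $n$, $x_\star\in\mathbb B$. Every other arm has regret at least $n^{-2\epsilon}/(2L^2)\ge n^{-3\epsilon}$. It is therefore enough to show that whp $x_\star$ is never played.

Until $x_\star$ is first played, the algorithm coincides with the one run on $\{e_1,\dots,e_d\}$ alone. From now on we study that run. Its design matrix is diagonal, with entries $V_{t,i}$ equal to one plus the number of pulls of arm $i$.

**Lemma 12.** *Whp, $|\theta_{t,i}|=O(\sqrt L)$ for all $i\le d$ and $t\le n$, and*
$$\frac1k\sum_{i\le k}\hat\theta_{t,i}\le-\frac1{16\sigma^2L}\qquad\text{for all }n^\epsilon\le t\le n .$$

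*Proof of Theorem 5, given Lemma 12.* To be played, $x_\star$ must score at least as well as both $e_a$ and $e_b$. This requires
$$n^{-2\epsilon}\Big(\frac{\theta_{t,a}+\theta_{t,b}}{2L^2}+\frac1k\sum_{i\le k}\theta_{t,i}\Big)\ge\frac{|\theta_{t,a}-\theta_{t,b}|}2. \tag{10}$$

First let $t\le n^\epsilon+1$. On the event of Lemma 12, (10) forces $|\theta_{t,a}-\theta_{t,b}|=O(n^{-2\epsilon}\sqrt L)$. Given the past, this difference is Gaussian with variance at least $\sigma^2/t$. The total probability of it being so small in one of these rounds is $O(n^{-\epsilon/2}\sqrt L)=o(1)$.

Now let $t>n^\epsilon+1$. Given the past, $\frac1k\sum_{i\le k}(\theta_{t,i}-\hat\theta_{t-1,i})$ is a centred Gaussian with variance at most $\sigma^2/k$. Whp it is $O(L^{-3/2})$ in all rounds. The bracket in (10) is then at most $-1/(16\sigma^2L)+O(L^{-3/2})<0$, so (10) fails. ∎

The bias in Lemma 12 arises because a decoy with lucky rewards is pulled more often, which dilutes its luck. The proof measures this effect.

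*Proof of Lemma 12.* Draw each arm's noise sequence in advance. Let $S_i(v)$ be the sum of the first $v-1$ noises of arm $i$, and let $Z_i(v)=S_i(v)/\sqrt v$. With $v=V_{t-1,i}$,
$$\theta_{t,i}=(1-1/v)\,\theta_{\star,i}+\big(Z_i(v)+\sigma\eta_{t,i}\big)/\sqrt v. \tag{11}$$
Put $\rho=L^{-2/3}$, $\iota=L^{-1/8}$ and $y_t=\sigma\sqrt{2\log t}$. Call a round $t\le n$ *low* if $\max_i\theta_{t,i}\le\frac12-\rho$, and *high* if $\max_i\theta_{t,i}\ge\frac12+\rho$.

**Step 1: six events that hold whp.**

(i) $|\theta_{t,i}-\theta_{\star,i}|=O(\sqrt{L/V_{t-1,i}})$ for all $i\le d$ and $t\le n$. This follows from (11), since by a union bound $|\eta_{t,i}|,|Z_i(v)|\le2\sqrt L$ for all $i$ and all $t,v\le n$. It proves the first claim of the lemma.

(ii) $|S_i(v)-S_i(v')|\le5\sqrt{|v-v'|\log L}$ for all $i\le k$ and $v,v'\le L^3$, again by a union bound. In particular $|Z_i(v)|\le5\sqrt{\log L}$ in this range.

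(iii) $\sum_{i\le k}Z_i(v)^2\ge k/4$ for all $2\le v\le L^3$. The mean is at least $k/2$, and Chebyshev's inequality gives failure probability $O(1/k)$ for each $v$.

(iv) For every $j\le L^6$, the noises of the first $j$ decoy pulls have a sum of size at most $L^{7/2}$. These sums form a martingale with increments of variance at most one, so Doob's inequality applies.

(v) For all $i\le k$ and $n^\epsilon\le t\le n$, we have $\max_{s\le t}\sigma\eta_{s,i}\le y_t+\iota$, and $\sigma\eta_{s,i}\ge y_t-\iota$ for at least $L^7$ values of $s\le t$.

To see this, let $t\in[n^\epsilon/2,2n]$ be a power of two. Then
$$t\,\mathbb P\{\sigma\eta_{1,1}>y_t\pm\iota/2\}=\exp\big(\mp\Theta(L^{3/8})\big).$$
Markov's and Chebyshev's inequalities, with a union bound over the $O(kL)$ pairs $(i,t)$, prove both statements for these $t$ with $\iota/2$ in place of $\iota$. The remaining $t$ are covered because $y_{2t}-y_t=O(L^{-1/2})$.

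(vi) At most $L^2$ rounds are low.

Here we use an argument of Agrawal and Goyal (2013b). Condition on the noise sequence of arm $a$. When $V_{t-1,a}=v$, the sample $\theta_{t,a}$ exceeds $\frac12-\rho$ with probability
$$q_v=\Phi\Big(\big(\rho\sqrt v+Z_a(v)-\tfrac1{2\sqrt v}\big)/\sigma\Big),$$
where $\Phi$ is the standard normal distribution function. The coordinates of $\theta_t$ are independent given the past. So the probability of a low round is at most $(1-q_v)/q_v$ times the probability of pulling arm $a$. That arm is pulled at most once at each value of $v$. Hence the conditional expected number of low rounds is at most $\sum_v(1-q_v)/q_v$.

By the law of the iterated logarithm, $Z_a(v)-\frac1{2\sqrt v}\ge-\Xi\sqrt{\log\log(v+2)}$ for all $v$, where $\Xi$ is almost surely finite and its law does not depend on $n$. Suppose that $\Xi$ is below a fixed constant. Then each term with $v\le L^{3/2}$ is at most $L^{o(1)}$. For $v>L^{3/2}$ we have $\rho\sqrt v\ge v^{1/18}$, so these terms sum to $o(1)$. The whole sum is at most $L^{3/2+o(1)}$. Markov's inequality proves (vi), since the constant was arbitrary.

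We now work on events (i)–(vi).

**Step 2: crude counts.** By (i), the arm $i$ pulled in a high round has $V_{t-1,i}=O(L/\rho^2)$. So there are $O(dL^{7/3})<L^7$ high rounds. Similarly, a decoy pulled in a round that is not low has $V_{t-1,i}=O(L)$.

Call a decoy *regular* if it is never pulled in a low round. Regular decoys have $V_{n,i}=O(L)$. There are at most $L^2$ other decoys, and they have $V_{n,i}=O(L^2)$. Decoys are thus pulled $O(L^5)$ times in total, and (iv) gives
$$\sum_{i\le k}S_i(V_{t,i})=o(k)\quad\text{uniformly in }t\le n. \tag{12}$$

**Step 3: the number of pulls of a regular decoy.** Fix $n^\epsilon\le t\le n$. Let $y=y_t$, which is of order $\sqrt L$, and put $v_0=\lceil4y^2\rceil$ and $g_i=Z_i(v_0)$. Let $i$ be regular, and write $N=V_{t,i}$ and $f(v)=\sqrt v/2-Z_i(v)$. By (11), with $v=V_{s-1,i}$,
$$\sqrt v\,\big(\theta_{s,i}-\tfrac12\big)=\sigma\eta_{s,i}-f(v).$$
Note also that $\rho\sqrt v=O(\iota)$ for $v\le N$.

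By (v) and Step 2, some round $s\le t$ with $\sigma\eta_{s,i}\ge y-\iota$ is not high. So $f(v')\ge y-O(\iota)$ for some $v'\le N$, and in particular $N>1$. The last pull of arm $i$ up to time $t$ was in a round that is not low. So (v) also gives $f(N-1)\le y+O(\iota)$.

As $|Z_i(v)|\le5\sqrt{\log L}$, these two bounds place $v'$, $N-1$ and $N$ within $O(\sqrt{L\log L})$ of $v_0$. In that window, (ii) gives
$$Z_i(v)=g_i+O(L^{-1/4}\log L)=g_i+O(\iota).$$
Substituting this back into the two bounds,
$$\sqrt N=2y+2g_i+O(\iota).$$

**Step 4: the bias.** Since $\hat\theta_{t,i}=Z_i(N)/\sqrt N$, every regular decoy satisfies
$$4y^2\hat\theta_{t,i}-S_i(N)=-Z_i(N)\big(\sqrt N-2y\big)\Big(1+\frac{2y}{\sqrt N}\Big)=-4g_i^2+O(\iota\log L).$$
For each of the at most $L^2$ other decoys, (ii) gives
$$|4y^2\hat\theta_{t,i}-S_i(V_{t,i})|+4g_i^2=O(L\sqrt{\log L}).$$
Summing over all decoys, and using (12) and (iii),
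$$4y^2\sum_{i\le k}\hat\theta_{t,i}=-4\sum_{i\le k}g_i^2+o(k)\le-k/2 .$$
All error terms are uniform in $t$, and $y^2\le2\sigma^2L$. This proves the lemma. ∎
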